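# A Short Proof of Identifiability for Conditionally Stationary Time Series, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditionally stationary time series, each variable has a hidden state that selects which variables it influences and by which type of interaction. Balsells-Rodas et al. (2025) state that the law of the observations determines the number of states, the state-dependent graphs and the edge types, up to relabelling. We give a short proof for the number of states and the graphs, using only characteristic functions, Fubini's theorem and the chain rule. It needs no theory of finite mixtures and allows deterministic switching. The claim about edge types is false as printed: there are analytic models that meet all its hypotheses and whose law does not depend on the types of their edges. We prove that claim, in a few more lines, under two conditions on which the original argument tacitly relies.

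## 1 Introduction

A causal structure learnt from a time series is meaningful only if the distribution of the data determines it. This is delicate when the structure is switched by hidden states, especially when those states react to the observations. Balsells-Rodas et al. (2025), cited below as BR, study this setting as the basis of their method SDCI. Their main result (BR, Theorem 4.3) contains two claims.

**Structure:** The number $K$ of states and the children of each variable in each state are identifiable, up to renaming the states of each variable.

**Labels:** The types of the edges are identifiable, up to one global permutation.

Their proof writes the next observation, given each past, as a Gaussian mixture with $K^N$ components and invokes Yakowitz and Spragins (1968). This yields a permutation of components that depends on the past. The permutation is then shown to be constant and is split into one permutation per variable. Finally, permutations of labels are built edge by edge and argued to coincide.

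We observe that a single point at which two regime means agree is enough to match their graphs, provided the point avoids a fixed null set. Our contributions are the following.

- We prove the structure claim in full from this observation, for arbitrary state dynamics (Theorem 3.3(I)).
- We disprove the label claim (Proposition 5.1), so the printed theorem has no proof at full strength. The structure claim is all that its hypotheses imply about the labels.
- We prove the label claim once two premises of the original argument are made explicit (Theorem 3.3(II)), and show that neither can be dropped.

The complete proof of Theorem 3.3 is Appendix A.

## 2 Background

### 2.1 Markov Switching Models

We observe $x_t=(x_t^{(1)},\dots,x_t^{(N)})\in\mathbb R^{Nd}$ for $t=1,\dots,T$, where $T\ge2$ and $x_{1:T}$ has a density. A Markov Switching Model (MSM; Hamilton, 1989) has a hidden regime $u_t$ with finitely many values. The first three assumptions of BR combine into one equation.

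**(m1–m3) First-order, conditionally stationary, Gaussian transitions:** There are Borel maps $F_u:\mathbb R^{Nd}\to\mathbb R^{Nd}$ and a variance $v>0$ such that

$$x_{t+1}=F_{u_t}(x_t)+\varepsilon_{t+1},\qquad \varepsilon_{t+1}\sim\mathcal N(0,vI)\ \text{ independent of }(x_{1:t},u_{1:t}).\tag{1}$$

The regime $u_t$ may depend on $x_{1:t}$ and on earlier regimes in any way.

### 2.2 Conditionally Stationary Time Series

**(m4) Multi-state dependence:** The regime is a configuration $s_t=(s_t^{(1)},\dots,s_t^{(N)})\in\{1,\dots,K\}^N$. Variable $i$ in state $k$ has a set of children $\mathcal C^{(i)}_k\subseteq\{1,\dots,N\}\setminus\{i\}$. These sets form the *conditional summary graph*.

**(m5) Global function-type dependence:** There are message functions $f_0=0,f_1,\dots,f_{n_\epsilon-1}:\mathbb R^d\times\mathbb R^d\to\mathbb R^m$ and labels $\mathcal W=(w_{i,j,k})_{i\ne j}$ in $\{0,\dots,n_\epsilon-1\}$, with $w_{i,j,k}\neq0$ exactly when $j\in\mathcal C^{(i)}_k$. The mean of variable $j$ is

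$$F^{(j)}_s(x)=g\big(x^{(j)},\{h^{(i,j)}\}_{i\neq j}\big),\qquad h^{(i,j)}=f_{w_{i,j,s^{(i)}}}\big(x^{(i)},x^{(j)}\big),\tag{2}$$

where the aggregator $g$ is invariant under permutations of the messages.

A state value or configuration *occurs* if it has positive probability at some time $t<T$. As part of the meaning of $K$, every state value of every variable occurs. Values that never occur have no effect on the data, and BR also define their graph through the states that are visited. We do not require every configuration to occur.

## 3 Theoretical Considerations

Hats denote the objects of a second model. The number $n_\epsilon$ is common to the family, as in BR, while everything else may differ between models. "Almost everywhere" (a.e.) refers to Lebesgue measure.

**Definition 3.1 (Partial identifiability).** A family of models is *partially identifiable with respect to the outgoing edge structure* if any two members $p,\hat p$ with the same law of $x_{1:T}$ have $K=\hat K$ and admit permutations $\sigma^{(i)}\in S_K$ with

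$$\mathcal C^{(i)}_k=\hat{\mathcal C}^{(i)}_{\sigma^{(i)}(k)}\qquad\text{for all }i,k.$$

It is *partially identifiable with respect to the labels* if, in addition, some permutation $\pi$ of $\{0,\dots,n_\epsilon-1\}$ with $\pi(0)=0$ satisfies

$$w_{i,j,k}=\pi\big(\hat w_{i,j,\sigma^{(i)}(k)}\big)\qquad\text{for all }i\ne j\text{ and }k.$$

**Remark 3.2.** These are the two requirements of BR's Definition 4.1, as explained in their Remark 4.2. We omit the diagonal labels $w_{i,i,k}$, which do not enter Eq. (2).

We next recall the hypotheses of BR. Let $\partial_1f_e$ be the Jacobian of $f_e$ in its first argument. Let $\Gamma^{(i,j)}_s(x)$ be the Jacobian $\partial g/\partial h^{(i,j)}$, evaluated at the arguments in Eq. (2). Both are assumed to exist a.e., so the chain rule gives, for $i\ne j$ and a.e. $x$,

$$\frac{\partial F_s^{(j)}}{\partial x^{(i)}}(x)=\Gamma^{(i,j)}_s(x)\;\partial_1f_{e}\big(x^{(i)},x^{(j)}\big),\qquad e=w_{i,j,s^{(i)}}.\tag{3}$$

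**(a1) Unique indexing of outgoing structure.** For each $i$, the sets $\mathcal C^{(i)}_1,\dots,\mathcal C^{(i)}_K$ are distinct.

**(a2) Unique indexing of function types.**

- **(a2.1)** Each $\Gamma^{(i,j)}_s$ is non-zero a.e., in the sense that the product in Eq. (3) is non-zero at a.e. point where $\partial_1f_e$ is.
- **(a2.2)** For $e\ne e'$, the set $\{a:\ \partial_1f_e(a,b)=\partial_1f_{e'}(a,b)\text{ for some }b\}$ is null.

For scalar messages, (a2.1) follows from $\Gamma^{(i,j)}_s\neq0$ a.e. For vector messages, BR use "non-zero" in the sense above (their Proposition A.5), and a merely non-zero matrix would not do. For instance, if $f_1(a,b)=(a,a)$ and $g$ sums the differences of the two message coordinates, then every graph gives the same law.

For the labels we need two further conditions.

**(a3) Common gain.** There is a matrix-valued function $A$, of full column rank a.e., with $\Gamma^{(i,j)}_s(x)=A(x^{(j)})$ a.e. for all $i\neq j$ and $s$. An example is $g(b,\{h\})=c(b)+A(b)\sum h$.

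**(a4) Coverage or analyticity.** At least one of the following holds.

- For every configuration $s$ and every Borel set $B$ of positive measure, $\Pr(s_t=s,\ x_t\in B)>0$ for some $t<T$.
- Every $F_s$ is real analytic.

Neither condition is listed in BR's theorem. Appendix B.1 shows where their proof relies on (a4) and, whenever $K\ge2$, on (a3).

**Theorem 3.3.** *Consider the models satisfying (m1–m5), (a1) and (a2).*

*(I) This family is partially identifiable with respect to the outgoing edge structure.*

*(II) The subfamily satisfying (a3) and (a4) is partially identifiable with respect to the labels.*

*Proof sketch.* Appendix A carries out three steps.

1. Cancelling the Gaussian factor in the characteristic function of $(x_t,x_{t+1})$ shows that, almost surely, $F_{s_t}(x_t)=\hat F_{\hat s}(x_t)$ for some $\hat s$.
2. Outside a null set, two functions that agree at a point have the same derivatives there, and the derivatives display the graph. So each variable has the same list of child sets in both models, which is (I).
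3. Under (a3), the right side of Eq. (3) is a function that depends only on the label and determines it. Under (a4), the two models agree on this function, which is (II).

The argument differs from the original in three respects.

- **No mixture theory:** We never condition on the past or count components. One cancellation replaces the identifiability theorem for Gaussian mixtures.
- **No permutations to reconcile:** There is no point-dependent permutation of $K^N$ regimes and no permutation per edge. Each $\sigma^{(i)}$, and then $\pi$, comes from two lists having the same entries.
- **No positivity for the graph:** Counting components requires every configuration to have positive weight at the given past. Part (I) also covers rules such as $s^{(i)}_t=1+\mathbf 1(x^{(i)}_t>0)$, of the kind used in BR's particle experiments, where the mixture has a single component.

## 4 Related Work

The closest work is BR, which contains the only argument for this theorem that we know of. We take from it the model, the idea of reading parents from Jacobians, and the use of Eq. (3) to compare labels. Balsells-Rodas et al. (2024, 2026a) identify Gaussian MSMs with analytic transitions through linear independence of densities indexed by regime paths. Hulsman et al. (2026) extend that approach to exponential families and instantaneous effects. In these three works the regimes receive no feedback from the observations. Balsells-Rodas et al. (2026b) treat recurrent switching of latent dynamics.

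Edge types as in (m5) come from neural relational inference (Kipf et al., 2018). Lang et al. (2026) recover such types in additive particle systems without switching, under restricted isometry and separation conditions.

Our tools are classical. The Fourier treatment of location mixtures goes back to Teicher (1961) and Yakowitz and Spragins (1968). Lemma A.1 is a version of the standard fact that derivatives vanish a.e. on level sets (Evans and Gariepy, 1992). Derivatives also serve to separate the curves in a mixture of regressions in Huang et al. (2013); see the discussion in Aragam and Yang (2023). We include proofs of both tools in the form we need.

## 5 Counterexamples

All examples have $d=m=1$.

### 5.1 Labels Erased by the Aggregator

**Proposition 5.1.** *For all $N,K,n_\epsilon$ there are analytic $g,f_1,\dots,f_{n_\epsilon-1}$ that satisfy (a2) for every $\mathcal W$, and for which the means $F_s$ depend on $\mathcal W$ only through the sets $\mathcal C^{(i)}_k$. In particular, Theorem 4.3 of BR is false.*

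*Proof.* Put

$$f_e(a,b)=\sinh(a+e)\quad(e\ge1),\qquad g(b,\{h\})=b+\sum_h\varphi(h),\qquad \varphi(h)=\sin(2\pi\operatorname{arsinh}h).$$

The derivatives $\cosh(a+e)$ are positive, and two of them agree only at $a=-(e+e')/2$. This gives (a2.2). The function $\varphi'$ has countably many zeros, $\varphi'(0)\neq0$, and each $f_e$ with $e\geq1$ is injective in $a$. This gives (a2.1). Since $\varphi(0)=0$ and $\varphi(f_e(a,b))=\sin(2\pi a)$ for every $e\ge1$,

$$F^{(j)}_s(x)=x^{(j)}+\sum_{i:\ j\in\mathcal C^{(i)}_{s^{(i)}}}\sin\big(2\pi x^{(i)}\big).$$

This proves the first assertion.

For the second, take $N=3$, $K=2$, $n_\epsilon=3$, a standard Gaussian $x_1$, and independent uniform states. Let $\mathcal C^{(i)}_1=\emptyset$ and $\mathcal C^{(i)}_2=\{i+1\}$, with indices modulo 3, so that (a1) holds. Label the three edges $(1,1,2)$ in $p$ and $(1,2,2)$ in $\hat p$. The two laws coincide. The empty child sets force every $\sigma^{(i)}$ to be the identity. The first two edges then require the label permutation to send both $1$ and $2$ to $1$, which is impossible. ∎

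These two models share $g$ and the $f_e$, use every label, and satisfy both alternatives in (a4). Each variable receives at most one message, so its mean can also be written $x^{(j)}+\varphi(\sum_i h^{(i,j)})$, the form implemented in SDCI.

An increasing aggregator does not repair the statement. With $\varphi=\operatorname{arsinh}$, $K=1$ and the complete graph on three variables, the mean of a variable sees only the sum of its two incoming labels. The assignments $(1,3),(1,3),(2,2)$ and $(1,3),(2,2),(2,2)$ then give the same law.

### 5.2 Labels Hidden by the Switching Rule

Condition (a4) cannot be dropped either. Take $N=K=2$, $n_\epsilon=3$ and $g(b,\{h\})=b+h$, so that (a3) holds. Let the edge $1\to2$ be active exactly when $x^{(1)}_t>0$, and the edge $2\to1$ exactly when $x^{(2)}_t<0$.

In $p$, take $f_1=a$, $f_2=-a$ and labels $(1,2)$. In $\hat p$, take $\hat f_1=|a|$, $\hat f_2=-|a|$ and labels $(1,1)$. Both models satisfy (a1) and (a2), and every active edge carries the message $|a|$. With the same initial law they are indistinguishable, yet no permutation relates their labels.

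## 6 Conclusions

The number of states and the conditional summary graph are identifiable for two elementary reasons: Gaussian noise can be cancelled, and equal functions have equal derivatives almost everywhere. Edge types are not identifiable under (a1) and (a2) alone, so types learnt with an unrestricted aggregator should be interpreted with care. They become identifiable under (a3) and (a4). Appendix B.2 gives an alternative to (a3) for nonlinear aggregators.

## References

Aczél, J. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.

Aragam, B. and Yang, R. Uniform consistency in nonparametric mixture models. *Annals of Statistics*, 2023. arXiv:2108.14003.

Balsells-Rodas, C., Wang, Y., and Li, Y. On the identifiability of switching dynamical systems. *ICML*, 2024. arXiv:2305.15925.

Balsells-Rodas, C., Sumba, X., Narendra, T., Tu, R., Schweikert, G., Kjellström, H., and Li, Y. Causal discovery from conditionally stationary time series. *ICML*, 2025. arXiv:2110.06257.

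Balsells-Rodas, C., Matsui, T., Mediano, P. A. M., Wang, Y., and Li, Y. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026a.

Balsells-Rodas, C., Xiang, Z., Sumba, X., and Li, Y. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026b.

Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

Hamilton, J. D. A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica*, 57:357–384, 1989.

Huang, M., Li, R., and Wang, S. Nonparametric mixture of regression models. *Journal of the American Statistical Association*, 108:929–941, 2013.

Hulsman, R., Balsells-Rodas, C., and Magliacane, S. Identifiable Markov switching models with instantaneous effects and exponential families. *ICML*, 2026. arXiv:2606.02231.

Kipf, T., Fetaya, E., Wang, K.-C., Welling, M., and Zemel, R. Neural relational inference for interacting systems. *ICML*, 2018.

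Lang, Q., Wang, X., Lu, F., and Maggioni, M. Learning multi-type heterogeneous interacting particle systems. arXiv:2602.03954, 2026.

Mityagin, B. S. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

Teicher, H. Identifiability of mixtures. *Annals of Mathematical Statistics*, 32:244–248, 1961.

Yakowitz, S. J. and Spragins, J. D. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214, 1968.

## A Identifiability Proofs

### A.1 Preliminaries

**Lemma A.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be Borel, and suppose that the partial derivative $\partial_l\phi$ exists a.e. Then $\partial_l\phi=0$ a.e. on $\{\phi=0\}$.*

*Proof.* Discard a Borel null set outside which $\partial_l\phi$ exists. On the remainder, $\partial_l\phi$ is a limit of difference quotients, so $E=\{\phi=0,\ \partial_l\phi\ne0\}$ is Borel. On any line parallel to the $l$-th axis, the points of $E$ are isolated zeros of $\phi$, so there are countably many. By Fubini's theorem, $E$ is null. ∎

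### A.2 Matching the Means of Markov Switching Models

**Proposition A.2.** *Let two models satisfying (m1–m3) have the same law of $x_{1:T}$, and let $t<T$. Then, almost surely in the first model, $F_{u_t}(x_t)=\hat F_{\hat u}(x_t)$ for some regime $\hat u$.*

*Proof.* Let $\chi,\hat\chi$ be the characteristic functions of $Y=(x_t,F_{u_t}(x_t))$ and $\hat Y=(\hat x_t,\hat F_{\hat u_t}(\hat x_t))$. By Eq. (1), the characteristic function of $(x_t,x_{t+1})$ is

$$\chi(\xi,\eta)\,e^{-v|\eta|^2/2}=\hat\chi(\xi,\eta)\,e^{-\hat v|\eta|^2/2}.$$

Suppose $v<\hat v$. Then $Y$ has the law of $\hat Y+(0,\zeta)$, with $\zeta\sim\mathcal N(0,(\hat v-v)I)$ independent of $\hat Y$. The second coordinate of $Y$ lies in a finite set determined by the first. For $\hat Y+(0,\zeta)$ this event has probability zero, a contradiction. The case $v>\hat v$ is symmetric.

Hence $v=\hat v$ and $\chi=\hat\chi$, so $Y$ and $\hat Y$ have the same law. Since $\hat Y$ lies on the graph of some $\hat F_{\hat u}$, so does $Y$, almost surely. ∎

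### A.3 Identifiability of Conditionally Stationary Time Series

Let $p,\hat p$ have the same law of $x_{1:T}$.

*Proof of Theorem 3.3(I).* By (a2.2) with $e'=0$, we have $\partial_1f_e\ne0$ a.e. for every $e\ne0$. So Eq. (3) and (a2.1) give, for a.e. $x$,

$$\mathcal C^{(i)}_{s^{(i)}}=\Big\{j\ne i:\ \frac{\partial F^{(j)}_s}{\partial x^{(i)}}(x)\ne0\Big\},\tag{4}$$

and likewise for $\hat p$. Apply Lemma A.1 to the coordinates of the finitely many differences $F_s-\hat F_{\hat s}$. With Eq. (4), this gives a set $\mathcal X$ with null complement such that, for all $s,\hat s$,

$$x\in\mathcal X\ \text{ and }\ F_s(x)=\hat F_{\hat s}(x)\quad\Longrightarrow\quad \mathcal C^{(i)}_{s^{(i)}}=\hat{\mathcal C}^{(i)}_{\hat s^{(i)}}\ \text{ for all }i.\tag{5}$$

Since $x_t$ has a density, it lies in $\mathcal X$ almost surely. By Proposition A.2, the premise of (5) therefore holds almost surely with $x=x_t$, $s=s_t$ and some $\hat s$.

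Every state $k$ of variable $i$ occurs, so every $\mathcal C^{(i)}_k$ appears among $\hat{\mathcal C}^{(i)}_1,\dots,\hat{\mathcal C}^{(i)}_{\hat K}$. The converse holds by symmetry. By (a1), neither list has repetitions. Hence $K=\hat K$, and the lists differ by a permutation $\sigma^{(i)}$. ∎

*Proof of Theorem 3.3(II).* If either model satisfies the first alternative in (a4), call that model $p$. Rename the states of $\hat p$ so that every $\sigma^{(i)}$ is the identity. By (a1), the conclusion of (5) now says $\hat s=s$. Thus $F_{s_t}(x_t)=\hat F_{s_t}(x_t)$ almost surely under $p$, for all $t<T$. It follows that

$$F_s=\hat F_s\ \text{ a.e., for every configuration }s\text{ that occurs under }p.\tag{6}$$

Indeed, under the first alternative, take $B=\{F_s\ne\hat F_s\}$. Otherwise both maps are analytic and agree on a set of positive measure, whereas a non-zero analytic function on $\mathbb R^n$ has a null zero set (Mityagin, 2020).

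Put $J_e(a,b)=A(b)\,\partial_1f_e(a,b)$, and define $\hat J_e$ likewise. Given $(i,j,k)$, choose a configuration with $s^{(i)}=k$ that occurs. Eqs. (6) and (3), Lemma A.1 and (a3) give

$$J_{w_{i,j,k}}=\hat J_{\hat w_{i,j,k}}\quad\text{a.e.}$$

By (a2.2) and the rank of $A$, no two of the $J_e$ are equal a.e., and the same holds for the $\hat J_e$. So two triples share a label in $\mathcal W$ exactly when they share one in $\hat{\mathcal W}$. Hence $\hat w_{i,j,k}\mapsto w_{i,j,k}$ is a bijection between the labels in use. By (I), it matches zero labels with zero labels, so it extends to a permutation $\pi$ with $\pi(0)=0$. ∎

**Remark A.3.** Part (I) uses (m5) and (a2) only through Eq. (4), which also follows from BR's faithfulness condition (b2). It therefore proves their Theorem A.7 as well. Under (b2), self-edges may be included by allowing $j=i$. Comparing whole graphs in (5) shows in the same way that two faithful MSMs with the same law have the same set of graphs among the regimes that occur. When distinct regimes have distinct graphs, this is their Theorem A.6.

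## B Further Comments on the Labels

Nothing in this appendix is needed for Theorem 3.3.

### B.1 Conditions (a3) and (a4) in the Original Argument

BR's proof of their Theorem A.6 applies mixture identifiability to all regimes at almost every value of the previous observation. This requires positive mixture weights there, which gives the first alternative in (a4).

Their proof of Corollary A.8 asserts that $\Gamma^{(i,j)}_s(x)$ is the same for all $s$, $i$ and $j$, appealing to permutation invariance of $g$. This is the step that fails in Proposition 5.1, because those derivatives are evaluated at different messages.

Suppose we grant the assertion, write $\Gamma(x)$ for the common value, and let $K\ge2$. By (a1), each $i$ has a state in which some $j\ne i$ is not its child. In that state, the arguments of $g$ at variable $j$ do not involve $x^{(i)}$, so neither does $\Gamma(x)$. As $i$ is arbitrary, $\Gamma$ is a.e. a constant matrix $A$, a special case of the identity in (a3).

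For scalar messages, the rank condition in (a3) just says $A\neq0$. In general, we use it only to keep the functions $A\,\partial_1f_e$ distinct. BR's proof takes this distinctness for granted, and Theorem 3.3(II) holds with it in place of the rank condition.

### B.2 Nonlinear Readouts

**Proposition B.1.** *Theorem 3.3(II) remains true if (a3) is replaced by the following conditions. The aggregator is $g(b,\{h\})=\rho(b,\sum h)$, with $\rho$ continuous and $\rho(0,\cdot)$ injective. Each $f_e$ is continuously differentiable, and $f_e(\cdot,0)$ is onto $\mathbb R^m$ for $e\ne0$.*

*Proof.* Eq. (6) did not use (a3), and by continuity it now holds everywhere. Set the receiving variable to $0$ and drop it from the notation. By (a2.2), the functions $f_e-f_e(0)$ are distinct, and so are the $\hat f_e-\hat f_e(0)$.

We may assume that some edge exists. By surjectivity and Eq. (6), the range of $\rho$ lies in that of $\hat\rho$. So $\psi=\hat\rho^{-1}\circ\rho$ is an injective map on $\mathbb R^m$. For every $j$, every configuration $s$ that occurs, and all $a_i\in\mathbb R^d$,

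$$\psi\Big(\sum_{i\ne j}f_{w_{i,j,s^{(i)}}}(a_i)\Big)=\sum_{i\ne j}\hat f_{\hat w_{i,j,s^{(i)}}}(a_i).\tag{7}$$

If no variable has two parents in any such configuration, then $\psi\circ f_w=\hat f_{\hat w}$ for the two labels $w,\hat w$ of each edge.

Otherwise, take a variable with at least two parents, vary two of them and freeze the rest. By surjectivity, Eq. (7) becomes Pexider's equation $\psi(y+z)=\alpha(y)+\beta(z)$ for all $y,z\in\mathbb R^m$ (see Aczél, 1966). It implies $\psi(y+z)+\psi(0)=\psi(y)+\psi(z)$, so $L=\psi-\psi(0)$ is additive and injective. Subtracting Eq. (7) at $a_i=0$ from Eq. (7) at $a_i=a$ gives, for each edge,

$$L\big(f_w(a)-f_w(0)\big)=\hat f_{\hat w}(a)-\hat f_{\hat w}(0).$$

In either case, injectivity shows that two edges share a label in $\mathcal W$ exactly when they share one in $\hat{\mathcal W}$. The permutation $\pi$ is then obtained as in Appendix A.3. ∎
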